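# Exact Minimax Error Bounds of AIPW Estimators for Means with Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** Augmented inverse probability weighting (AIPW) is usually justified by bounds on the mean squared errors of two fitted models. We determine the accuracy that such bounds can guarantee for a population mean with probability $1-\epsilon$. We construct an AIPW estimator that uses neither $\epsilon$ nor the risk bounds, and prove an error bound that holds at every sample size $n$ and every confidence level. A lower bound for all estimators shows that the leading term is optimal, including its constant, when $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$. For example, suppose that the fitted outcome regression and inverse propensity score have root mean squared errors at most $ak^{-1/4}$ and $bk^{-1/4}$ on $k$ observations, and that the efficient variance is at most $v$. The minimax error is then asymptotic to $\sqrt{2(v+\mathrm{e}\,a^2b^2)\log(1/\epsilon)/n}$, where $\mathrm e$ is Euler's number.

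**Keywords:** augmented inverse probability weighting; cross-fitting; minimax quantile; missing data; non-asymptotic

**MSC:** 62G05; 62C20; 62D10

## 1. Introduction

When some outcomes in a sample are missing, the average of the remaining ones can be biased for the population mean. If missingness is at random, the bias can be removed using the propensity score or the outcome regression. Augmented inverse probability weighting (AIPW) uses both [1]. With cross-fitting, it is asymptotically efficient when both fitted models are consistent and the product of their errors is $o(n^{-1/2})$ [2].

Wang and Deng [3] studied the tails of this estimator. For outcomes bounded by $M$ and propensity scores above $\eta$, their Theorem 1 bounds the error, with probability $1-\epsilon$, by

$$
\sqrt{\frac{2(2/\eta-1)^2M^2\log(2/\epsilon)}{n}+o(n^{-1})}. \tag{1}
$$

They assume sup-norm consistency, and that the product of the two mean squared errors is $o(n^{-1})$. The remainder in (1) is unquantified and depends on $\epsilon$. We show in Section 5 that, under these assumptions, the error quantile of their estimator at $\epsilon=1/n$ need not tend to zero.

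Several other finite-sample results are available. Chernozhukov et al. [4] proved a Gaussian approximation with the efficient variance. Its error is additive and contains a term of order $n^{-1/2}$, so it does not describe smaller tail probabilities. Mou et al. [5] and Sandoval et al. [6] treated known propensity scores. In the structure-agnostic framework of Balakrishnan et al. [7], Jin and Syrgkanis [8] proved that the doubly robust rate is minimax. Their result, which is the closest to ours, holds up to constants, at a fixed confidence level, and for given fits whose accuracy is certain. Recent refinements for partial linear models [9,10] also concern rates. Ma et al. [11] developed general methods for lower bounds on minimax quantiles.

At high confidence, one must also allow for the event that the fitted models are poor. Repeating a procedure on disjoint blocks, and then validating or taking a median, is a classical remedy [12,13], but it loses constant factors. For a fully observed mean, Minsker [14] improved the constant of the median of means by using overlapping subsamples.

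In this paper, we find the exact minimax error when the fitted models are known only to satisfy mean squared error bounds. It is the function $\rho$ in (5), which divides the exponent $\log(1/\epsilon)$ between sampling noise and poor fits in the least favorable way. Theorem 1 gives a non-asymptotic upper bound for arbitrary learning curves, with no consistency or product-rate condition. Theorem 2 gives a non-asymptotic lower bound, and Theorem 3 shows that they match. Under the assumptions of [3], our estimator replaces $(2/\eta-1)^2M^2$ in (1) with the efficient variance, which is at most $M^2/\eta$, throughout the range $\log(1/\epsilon)=o(n)$.

The main new step is Lemma 3. It implies that the costs of two rare events add on the exponential scale: a large deviation of the oracle estimator, and the failure of the learner on nearly all subsamples. This holds although both events are determined by the same observations.

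## 2. Notations

### 2.1. Missingness at Random

We observe $n$ independent copies $O_i$ of $O=(Z,ZY,X)$, whose law is $P$. Here $X$ is a covariate, and $Z\in\{0,1\}$ indicates whether the outcome $Y$ is observed. The target is $\tau=E(Y)$. Write

$$
e(x)=P(Z=1\mid X=x),\qquad w(x)=1/e(x),\qquad m(x)=E(Y\mid X=x).
$$

**Assumption 1** (Missingness at random)**.** $Z\perp\!\!\!\perp Y\mid X$.

**Assumption 2** (Positivity and boundedness)**.** *$e(X)\ge\eta$ and $|Y|\le M$, for known constants $0<\eta<1$ and $M>0$.*

Throughout, $C$ denotes a positive constant that depends only on $M$ and $\eta$ and may change between occurrences.

### 2.2. Augmented Inverse Probability Weighting

For functions $f$ with values in $[-M,M]$ and $g$ with values in $[1,1/\eta]$, let

$$
\psi_{f,g}(O)=f(X)+Zg(X)\{Y-f(X)\}.
$$

The oracle estimator is $\widehat\tau^*=n^{-1}\sum_i\psi_{m,w}(O_i)$. The efficient influence function $\phi=\psi_{m,w}-\tau$ has mean zero. Since $\operatorname{Var}(Y\mid X)\le M^2-m(X)^2$, its variance satisfies

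$$
V=E\{w(X)\operatorname{Var}(Y\mid X)\}+\operatorname{Var}\{m(X)\}\le M^2\sup_xw(x)\le M^2/\eta. \tag{2}
$$

We measure errors in the norm $\|h\|^2=E\{Zh(X)^2\}$. This lies between $\eta Eh(X)^2$ and $Eh(X)^2$. The difference

$$
\psi_{f,g}-\psi_{m,w}=(1-Zg)(f-m)+Z(g-w)(Y-m)
$$

has mean $-E\{Z(f-m)(g-w)\}$. Consequently,

$$
\begin{gathered}
|E(\psi_{f,g}-\psi_{m,w})|\le\|f-m\|\,\|g-w\|,\\
E(\psi_{f,g}-\psi_{m,w})^2\le C(\|f-m\|^2+\|g-w\|^2),\qquad|\psi_{f,g}|\le C.
\end{gathered}\tag{3}
$$

### 2.3. Learning Curves

A *learner* is a measurable rule that maps each finite sequence of observations to a function of $x$. We are given a learner for $m$ with values in $[-M,M]$ and a learner for $w$ with values in $[1,1/\eta]$. Truncation to these ranges never increases the error. For an index set $S$, let $\widehat m_S$ and $\widehat w_S$ be the fits on $(O_i)_{i\in S}$, taken in index order. We write $\widehat m_k$ and $\widehat w_k$ when $S=\{1,\dots,k\}$.

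**Assumption 3** (Learning curves)**.** *For positive nonincreasing sequences $(a_k)$ and $(b_k)$,*

$$
E\|\widehat m_k-m\|^2\le a_k^2,\qquad E\|\widehat w_k-w\|^2\le b_k^2,\qquad1\le k\le n.
$$

This is required only at the true law $P$. For real $N\ge1$ and $u,v,L\ge0$, define

$$
A_N(u)=\min_{1\le k\le N}a_k\exp(ku/2),\qquad B_N(u)=\min_{1\le k\le N}b_k\exp(ku/2), \tag{4}
$$

$$
\rho_v(N,L)=\max_{0\le u\le L/N}\left\{\sqrt{2v(L/N-u)}+A_N(u)B_N(u)\right\}. \tag{5}
$$

The function $\rho_v(N,L)$ is nonincreasing in $N$ and nondecreasing in $v$ and $L$. In (5), a part $Nu$ of the exponent $L$ is spent on poor fits, and the rest on sampling noise.

## 3. Construction of Error Bounds for Bounded Outcomes

**Lemma 1** (Finner's inequality [15])**.** *Let $U_1,\dots,U_N$ be independent. For each $S\subseteq\{1,\dots,N\}$, let $F_S$ be a bounded nonnegative function of $(U_i)_{i\in S}$. If $c_S>0$ and $\sum_{S\ni i}c_S=1$ for every $i$, then*

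$$
E\prod_SF_S^{c_S}\le\prod_S(EF_S)^{c_S}.
$$

We also use two standard inequalities [16]. By Bernstein's inequality, the average of $N$ independent copies of a centered variable $U$ with $|U|\le b$ has absolute value at most $\sqrt{2xEU^2/N}+bx/N$, with probability at least $1-2\exp(-x)$. By Chernoff's inequality, a binomial variable with mean $\mu$ is below $(1-t)\mu$ with probability at most $\exp(-t^2\mu/2)$, for $0<t<1$.

### 3.1. The Estimator

Fix an integer $K$ with $16\le K\le n$, and put

$$
\kappa=1/K,\qquad n'=(1-8\kappa)n\ge n/2.
$$

Divide the indices into folds $\mathcal I_1,\dots,\mathcal I_K$ whose sizes differ by at most one, and set $\mathcal I_{K+1}=\mathcal I_1$. For fold $l$, the validation set is $\mathcal I_{l+1}$, and the training set $\mathcal T_l$ is the complement of $\mathcal I_l\cup\mathcal I_{l+1}$. Thus $|\mathcal I_l|\ge n/(2K)$ and $|\mathcal T_l|\ge(1-4\kappa)n$. On subsets $S\subseteq\mathcal T_l$, define the probability distributions

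$$
\pi_q(S)=q^{|S|}(1-q)^{|\mathcal T_l|-|S|},\qquad\pi(S)=\int_0^1\pi_q(S)\,dq.
$$

We assess the fits by the squared loss and by the Riesz loss of [17],

$$
\ell_m(f;O)=Z\{Y-f(X)\}^2,\qquad\ell_w(g;O)=Zg(X)^2-2g(X).
$$

With $H=\max(16M^2,4/\eta^2)$, define the weighted average

$$
\widetilde m_l=\sum_{S\subseteq\mathcal T_l}\widehat\pi_l(S)\widehat m_S,\qquad
\widehat\pi_l(S)\propto\pi(S)\exp\Big\{-\frac{\kappa}{H}\sum_{i\in\mathcal I_{l+1}}\ell_m(\widehat m_S;O_i)\Big\}. \tag{6}
$$

Define $\widetilde w_l$ in the same way from $\widehat w_S$ and $\ell_w$. Our AIPW estimator is

$$
\widetilde\tau=\frac1n\sum_{l=1}^K\sum_{i\in\mathcal I_l}\psi_{\widetilde m_l,\widetilde w_l}(O_i). \tag{7}
$$

It does not depend on $\epsilon$, $V$ or the learning curves.

The next lemma is a standard type of oracle inequality for exponential weights [18]. We include its proof because we need the leading constant.

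**Lemma 2.** *Let $\{f_S\}$ be a finite family of fixed functions with values in $[-M,M]$, and let $\pi$ be any prior on it. Form $\widetilde f$ as in (6), using $n_0$ validation observations from $P$. Suppose that $G=\{S:\|f_S-m\|\le r\}$ has positive prior mass. Then, for $x>0$, with probability at least $1-2\exp(-x)$,*

$$
\|\widetilde f-m\|^2\le\frac{1+\kappa}{1-\kappa}r^2+\frac{H[\log\{1/\pi(G)\}+2x]}{\kappa(1-\kappa)n_0}.
$$

*The same statement holds for $w$, with candidates in $[1,1/\eta]$ and the loss $\ell_w$.*

**Proof.** The excess loss of a candidate is $d=Z(f-m)(f+m-2Y)$ in the first case, and $d=(g-w)\{Z(g+w)-2\}$ in the second. Let $R$ be $\|f-m\|^2$ or $\|g-w\|^2$, respectively. In both cases,

$$
Ed=R,\qquad|d|\le H,\qquad Ed^2\le HR. \tag{8}
$$

For the last inequality in the second case, use

$$
E[\{Z(g+w)-2\}^2\mid X]=e\{(g+w-2)^2+4(w-1)\}\le4e/\eta^2.
$$

Put $\lambda=\kappa/H$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we have $E\exp(\pm\lambda d)\le\exp\{\lambda(\kappa\pm1)R\}$.

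Let $R_S$ be the squared error of candidate $S$, and let $D_S$ be its total excess validation loss. Convexity of the squared norm and Jensen's inequality give

$$
\exp\{\lambda n_0(1-\kappa)\|\widetilde f-m\|^2\}\le
\frac{\sum_S\pi(S)\exp\{-\lambda D_S+\lambda n_0(1-\kappa)R_S\}}{\sum_S\pi(S)\exp(-\lambda D_S)}.
$$

The numerator has mean at most one. By Cauchy–Schwarz, the reciprocal of the denominator is at most $\pi(G)^{-2}\sum_{S\in G}\pi(S)\exp(\lambda D_S)$. The mean of this expression is at most $\pi(G)^{-1}\exp\{\lambda n_0(1+\kappa)r^2\}$. Apply Markov's inequality to each of these two factors and take logarithms. □

### 3.2. Subsamples under a Change of Measure

A large deviation of the oracle estimator corresponds to sampling from a tilted law $Q$. Assumption 3 gives no risk bound under $Q$. Nevertheless, enough subsamples of a $Q$-sample give accurate fits, with nearly the same failure exponent as under $P$. Finner-type inequalities have been used before to bound tails for overlapping subsets [19]. Here we combine Lemma 1 with rejection sampling.

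**Lemma 3.** *Let $P$ satisfy Assumptions 1–3. Let $L\ge1$, $s=L/n'\le\kappa^4/2$ and $0\le u\le s$. Call $S\subseteq\mathcal T_l$ good if*

$$
\|\widehat m_S-m\|\le\exp(\kappa)A_{n'}(u),
$$

*where $m$ and the norm refer to $P$. For every law $Q\ll P$ with $|dQ/dP-1|\le\delta\le\kappa$,*

$$
Q^n\left\{\pi(S\text{ is good})<\frac{\exp(-4Kn\delta^2)}{4K^8L}\right\}\le2\exp(-n'u+2\kappa L). \tag{9}
$$

*The same statement holds with $\widehat w_S$, $w$ and $B_{n'}(u)$.*

**Proof.** *Step 1: choice of the subsample size.* Let $k_0$ attain the minimum defining $A_{n'}(u)$, and put $k=\max(k_0,\lceil\kappa/s\rceil)$. Then $ks\ge\kappa$. Also $k\le n'$, because $\lceil\kappa/s\rceil\le\kappa n'+1$ and $n'\ge8$. If $k>k_0$, then $ku\le\kappa+s\le2\kappa$. In either case, monotonicity gives

$$
a_k\exp(ku/2)\le\exp(\kappa)A_{n'}(u).
$$

By Markov's inequality, a $P$-sample of any size between $k$ and $n$ therefore fails to be good with probability at most $\exp(-ku)$.

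Let $N=|\mathcal T_l|$, and fix

$$
q\in J=\left[\frac{k}{(1-6\kappa)n},\ \frac{k}{(1-7\kappa)n}\right].
$$

From $k\le n'$, $N\ge(1-4\kappa)n$ and $ns\le2L$, we obtain

$$
q\le1-\kappa,\qquad\frac kq\ge n',\qquad Nq(1-\delta)\ge\frac{k}{1-\kappa},\qquad|J|\ge\frac{\kappa k}{n}\ge\frac{\kappa^2}{2L}. \tag{10}
$$

*Step 2: rejection sampling.* Draw the observations from $Q$. Keep each $i\in\mathcal T_l$ independently with probability

$$
h_i=(1-\delta)\frac{dP}{dQ}(O_i)\in[1-2\delta,1],
$$

and let $\mathcal K$ be the kept set. Unconditionally, indices are kept independently with probability $1-\delta$. Given $\mathcal K$, the kept observations are independent with law $P$.

Set $\theta=\exp(-K^2ks)$. If $S\sim\pi_q$ is drawn independently, then $|S\cap\mathcal K|$ is binomial with mean $Nq(1-\delta)$. By (10) and Chernoff's inequality, it is smaller than $k$ with probability at most $\exp(-\kappa^2k/2)\le\theta$.

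Define $F_S=\theta$ if $S\cap\mathcal K$ is good, and $F_S=1$ otherwise. Then

$$
\begin{aligned}
\sum_S\pi_q(S)EF_S&\le\exp(-ku)+2\theta\\
&\le\exp(-ku)[1+2\exp\{-(K^2-1)ks\}]\le\exp(-ku+\kappa ks).
\end{aligned}\tag{11}
$$

The last step uses $ks\ge\kappa$ and $2\exp(-K+\kappa)\le\kappa^2$ for $K\ge16$.

The pairs $(O_i,1\{i\in\mathcal K\})$ are independent, and $F_S$ depends only on those with $i\in S$. Apply Lemma 1 with $c_S=\pi_q(S)/q$, and then the arithmetic–geometric mean inequality. By (11),

$$
E\prod_SF_S^{\pi_q(S)/q}\le\exp\{-(k/q)(u-\kappa s)\}.
$$

Let $W_q'$ be the probability, given the observations, that $S\cap\mathcal K$ is good when $S\sim\pi_q$. Jensen's inequality over $\mathcal K$, given the observations, yields

$$
E\,\theta^{W_q'/q}\le\exp\{-(k/q)(u-\kappa s)\}. \tag{12}
$$

*Step 3: removal of the rejection step.* Let $W_q=\pi_q(S\text{ is good})$. Given the observations, the law $\nu$ of $S\cap\mathcal K$ includes each index $i$ independently with probability $qh_i$. Cauchy–Schwarz gives

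$$
(W_q')^2\le W_q\sum_S\frac{\nu(S)^2}{\pi_q(S)}
=W_q\prod_{i\in\mathcal T_l}\left\{1+\frac{q(1-h_i)^2}{1-q}\right\}\le W_q\exp(4Kn\delta^2).
$$

Put $\omega=\kappa^6\exp(-4Kn\delta^2)$. If $W_q\le\omega$, then $W_q'\le\kappa^3$, and so $\theta^{W_q'}\ge\exp(-\kappa ks)$. From (12) and $k/q\ge n'$,

$$
Q^n(W_q\le\omega)\le\min\big[1,\exp\{-(k/q)(u-2\kappa s)\}\big]\le\exp(-n'u+2\kappa L). \tag{13}
$$

*Step 4: integration over $q$.* We have $\pi(S\text{ is good})\ge\int_JW_q\,dq$. By (10), the threshold in (9) is at most $\omega|J|/2$. On the event in (9), the set $\{q\in J:W_q\le\omega\}$ thus has Lebesgue measure at least $|J|/2$. Markov's inequality for this measure, together with (13), proves (9). The proof for $w$ is identical. □

### 3.3. Mean Outcome

**Theorem 1.** *Let $\widetilde\tau$ be the estimator (7), with $16\le K\le n$. For $0<\epsilon<1$, put*

$$
L=\frac{K}{K-2}\log\frac{16K^3}{\epsilon},\qquad s=\frac{L}{n'},\qquad
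\Delta=K^3\{A_{n'}(s)+B_{n'}(s)\}\sqrt s+K^6s.
$$

*Under Assumptions 1–3, with probability at least $1-\epsilon$, both*

$$
|\widetilde\tau-\tau|\le\exp(6/K)\,\rho_V(n',L)+C\left(\sqrt s/K+\Delta\right) \tag{14}
$$

*and*

$$
|\widetilde\tau-\widehat\tau^*|\le\exp(6/K)A_{n'}(s)B_{n'}(s)+C\Delta. \tag{15}
$$

**Proof.** Let $c>0$ be a sufficiently small constant depending only on $M$ and $\eta$. If $s>c\kappa^6$, then $\Delta>c$, and both claims follow from boundedness. Assume that $s\le c\kappa^6$. Write $A=A_{n'}$, $B=B_{n'}$, $v=V+\kappa^2$ and

$$
p=\exp\{-(1-2\kappa)L\}=\epsilon/(16K^3).
$$

*Step 1: joint control of noise and poor fits.* For $|\lambda|\le K\sqrt{2s}$, define $Q_\lambda$ by $dQ_\lambda/dP=\exp(\lambda\phi)/E\exp(\lambda\phi)$. The function $\phi$ is bounded and $|\lambda|\le\sqrt{2c}\,\kappa^2$. Hence, for a constant $C_1=C_1(M,\eta)$ and small enough $c$,

$$
\log E\exp(\lambda\phi)\le\frac{V\lambda^2}2+C|\lambda|^3\le\frac{v\lambda^2}2,\qquad
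\left|\frac{dQ_\lambda}{dP}-1\right|\le\delta:=C_1K\sqrt s\le\kappa.
$$

Let $\omega_0$ be the threshold in (9) for this $\delta$. It satisfies

$$
\log(1/\omega_0)\le CK^3L. \tag{16}
$$

Put $u_j=j\kappa^2s$ for $j=0,\dots,K^2$. For $j\ge1$, let $\mathcal F_j$ be the event that, for some fold and at least one learner, the subsets that are good at $u=u_j$ have prior mass below $\omega_0$. Let $\mathcal F_0$ be the whole sample space. Lemma 3 and a union bound give, for every $j$,

$$
Q_\lambda^n(\mathcal F_j)\le4K\exp(-n'u_j+2\kappa L).
$$

Let $t_j=\sqrt{2v(s-u_j)}$ and $\lambda=t_j/v\le K\sqrt{2s}$. On the event $\widehat\tau^*-\tau\ge t_j$,

$$
dP^n/dQ_\lambda^n\le\exp(-n\lambda t_j+nv\lambda^2/2)=\exp\{-n(s-u_j)\}.
$$

The lower tail is treated with $-\lambda$. Since $n\ge n'$,

$$
P^n\big(\mathcal F_j\cap\{|\widehat\tau^*-\tau|\ge t_j\}\big)\le8K\exp\{-n'(s-u_j)-n'u_j+2\kappa L\}=8Kp. \tag{17}
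$$

Exclude these $K^2+1$ events. As $t_{K^2}=0$, the event $\mathcal F_{K^2}$ does not occur. Let $j^*\ge1$ be the first index for which $\mathcal F_{j^*}$ does not occur, and put $u^*=u_{j^*}$. Since $\mathcal F_{j^*-1}$ does occur,

$$
|\widehat\tau^*-\tau|<\sqrt{2(V+\kappa^2)(s-u^*+\kappa^2s)}\le\sqrt{2V(s-u^*)}+C\kappa\sqrt s. \tag{18}
$$

*Step 2: validation.* Fix a fold $l$, a learner and an index $j\ge1$, and condition on the observations in $\mathcal T_l$. If the good subsets at $u_j$ have mass at least $\omega_0$, apply Lemma 2 with $x=L$. Over all these choices, the total failure probability is at most $4K^3p$.

Outside these failures, the conclusion applies in particular at $j=j^*$. Using (16), $|\mathcal I_{l+1}|\ge n/(2K)$ and $(1+\kappa)/(1-\kappa)\le\exp(4\kappa)$, we obtain, for every $l$,

$$
\begin{aligned}
\|\widetilde m_l-m\|&\le\exp(3\kappa)A(u^*)+CK^3\sqrt s,\\
\|\widetilde w_l-w\|&\le\exp(3\kappa)B(u^*)+CK^3\sqrt s.
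\end{aligned}\tag{19}
$$

*Step 3: evaluation.* Condition on the observations outside $\mathcal I_l$. By (3) and Bernstein's inequality, except with probability $2p$, the average of $\psi_{\widetilde m_l,\widetilde w_l}-\psi_{m,w}$ over $\mathcal I_l$ has absolute value at most

$$
\|\widetilde m_l-m\|\,\|\widetilde w_l-w\|+C\big(\|\widetilde m_l-m\|+\|\widetilde w_l-w\|\big)\sqrt{Ks}+CKs.
$$

Insert (19) and average over the folds. Since $A$ and $B$ are nondecreasing,

$$
|\widetilde\tau-\widehat\tau^*|\le\exp(6\kappa)A(u^*)B(u^*)+C\Delta. \tag{20}
$$

This implies (15). Adding (18) and (20), which contain the same $u^*\in[0,s]$, gives (14). The total excluded probability is at most

$$
\{8K(K^2+1)+4K^3+2K\}p\le13K^3p<\epsilon.\qquad\square
$$

**Corollary 1.** *Under Assumptions 1–3, suppose that $a_k\to0$, $b_k\to0$ and $ka_k^2b_k^2\to0$. Take $K=16$. For any $\epsilon_n\in(0,1)$ with $\log(1/\epsilon_n)=o(n)$, with probability at least $1-\epsilon_n$,*

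$$
|\widetilde\tau-\tau|\le\sqrt{\frac{2\{V+o(1)\}\log(2/\epsilon_n)}{n}}. \tag{21}
$$

**Proof.** Fix $0<\zeta<1$ and apply (15) at level $\zeta\epsilon_n$. Then $s=O\{\log(2/\epsilon_n)/n\}\to0$. Taking $k=\lfloor1/s\rfloor$ in (4) shows that the right side of (15) is $o(\sqrt s)$. Apply Bernstein's inequality to $\widehat\tau^*$ at level $(1-\zeta)\epsilon_n$, and let $\zeta$ tend to zero sufficiently slowly. □

Corollary 1 covers the setting of [3]. After truncation of the fits, the assumptions there imply that the actual risks $\bar a_k^2$ and $\bar b_k^2$ tend to zero and that $k\bar a_k^2\bar b_k^2\to0$.

If these risks are not monotone, modify each learner as follows. Given $k\ge2$ observations, fit it on the first $2^j$ of them, for each $2^j\le k/2$. Combine these fits as in Lemma 2, using the last $\lceil k/2\rceil$ observations and a prior proportional to $2^j$. Fit $j$ has prior mass at least $2^j/k$. Apply Lemma 2 conditionally on the fits, integrate over $x$, and use $1+\log y\le y$. The modified outcome learner then has risk at most

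$$
a_k^2=C\min_{j:\,2^j\le k/2}\big(\bar a_{2^j}^2+2^{-j}\big).
$$

Define $b_k$ likewise, and take $a_1,b_1$ sufficiently large. These curves are nonincreasing, and choosing the largest admissible $j$ verifies the conditions of Corollary 1.

By (2), the leading factor $(2/\eta-1)M$ of (1) is thus reduced to at most $M/\sqrt\eta$. For $\eta=0.1$, this is a sixfold reduction.

## 4. Construction of Matching Lower Bounds

We combine the random-sign perturbations of Robins et al. [20] with a rare covariate value that identifies the law. Rare identifying points were used for a different learning problem by Ben-David et al. [21]. Estimators in this section may know the learners and call them any number of times.

**Theorem 2.** *Fix $1<w_0<1/\eta$ and $0<\sigma\le M$. There are a covariate space and a pair of learners with the following property. Let $u\ge0$, $B\ge0$ and $0\le t\le A$ satisfy*

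$$
\sqrt{w_0}A<\sigma,\qquad\sqrt{w_0}B<\min(w_0-1,\ 1/\eta-w_0).
$$

*Then there is a family $\mathcal P$ of laws satisfying Assumptions 1 and 2, $V\le(w_0+\sqrt{w_0}B)\sigma^2$, and*

$$
E\|\widehat m_k-m\|^2\le A^2\exp(-ku),\qquad E\|\widehat w_k-w\|^2\le B^2\exp(-ku),\qquad k\ge1, \tag{22}
$$

*such that, for every $n$ and every estimator $T$,*

$$
\sup_{P\in\mathcal P}P^n\big\{|T-\tau|\ge t+\exp(-u)(A-t)B\big\}\ge\frac12\exp\big(-nu-D-\sqrt{2D}\big), \tag{23}
$$

*where $D=nt^2/\{2w_0(\sigma^2-t^2)\}$.*

**Proof.** The covariate space consists of *ordinary points* $(j,z)\in\mathbb N\times\{-1,1\}$ and, disjointly, *labels* $(A,B,t,\gamma,\xi)$. In a label, $(A,B,t)$ is any triple allowed in the theorem, $\gamma\in\{-1,1\}$, and $\xi$ is a finite vector of signs.

Fix $d\ge1$, $\gamma\in\{-1,1\}$ and $\xi\in\{-1,1\}^d$. At $x=(j,z)$ with $j\le d$, set

$$
w(x)=w_0+\sqrt{w_0}Bz\xi_j,\qquad m(x)=\gamma\{t+\sqrt{w_0}(A-t)z\xi_j\},\qquad
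P(X=x)=\frac{\exp(-u)w(x)}{2dw_0}.
$$

Elsewhere set $w=w_0$ and $m=\gamma t$. Place the remaining mass $1-\exp(-u)$ on the label $(A,B,t,\gamma,\xi)$. Given $X$, let $Z$ be Bernoulli with mean $1/w(X)$, and independently let $Y\in\{-\sigma,\sigma\}$ have mean $m(X)$. The restrictions on $A$ and $B$ make this a valid law satisfying Assumptions 1 and 2.

Let $\mathcal P$ contain these laws for all $d$, $\gamma$ and $\xi$. The variance bound follows from (2) with $\sigma$ in place of $M$. Summing over $z=\pm1$ gives

$$
\tau=\gamma r,\qquad r:=t+\exp(-u)(A-t)B.
$$

If the training sample contains a label, the learners return the functions $m$ and $w$ specified by the first label. Otherwise, they return the constants $0$ and $w_0$. The second case has probability $\exp(-ku)$, and

$$
\|m\|^2=t^2/w_0+\exp(-u)(A-t)^2\le A^2,\qquad\|w-w_0\|^2=\exp(-u)B^2.
$$

This proves (22).

At an ordinary point $x=(j,z)$ with $j\le d$, the observations $(0,0,x)$ and $(1,\pm\sigma,x)$ have probabilities

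$$
\exp(-u)\frac{w(x)-1}{2dw_0}\qquad\text{and}\qquad\exp(-u)\frac{1\pm m(x)/\sigma}{4dw_0}.
$$

Both are affine in $\xi_j$. Consider samples whose covariates are all ordinary and have distinct indices $j$. On such samples, averaging the likelihood over uniform $\xi$ gives

$$
\exp(-nu)(2d)^{-n}\prod_{i=1}^nG_\gamma(Z_i,Z_iY_i),
$$

where $G_\gamma(0,0)=1-1/w_0$ and $G_\gamma(1,\pm\sigma)=(1\pm\gamma t/\sigma)/(2w_0)$.

A fraction at least $1-n^2/d$ of the $(2d)^n$ ordinary covariate sequences have distinct indices. Moreover, every value of $T$ is at distance at least $r$ from one of $r$ and $-r$. Averaging over $\gamma$ and $\xi$, and letting $d\to\infty$, shows that the left side of (23) is at least

$$
\frac12\exp(-nu)\sum\min(G_1^n,G_{-1}^n).
$$

Define $G_0$ by setting $\gamma=0$, and let $\Lambda_\pm=\log(G_{\pm1}^n/G_0^n)$. Under $G_0^n$,

$$
E\Lambda_\pm=\frac{n}{2w_0}\log\Big(1-\frac{t^2}{\sigma^2}\Big)\ge-D,\qquad
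E\Big(\frac{\Lambda_+-\Lambda_-}2\Big)^2=\frac n{w_0}\operatorname{artanh}^2\Big(\frac t\sigma\Big)\le2D.
$$

Here we used that $-\log(1-y^2)$ and $\operatorname{artanh}^2(y)$ are both at most $y^2/(1-y^2)$. By Jensen's inequality,

$$
\sum\min(G_1^n,G_{-1}^n)=E\exp\Big(\frac{\Lambda_++\Lambda_--|\Lambda_+-\Lambda_-|}{2}\Big)\ge\exp(-D-\sqrt{2D}).\qquad\square
$$

Now fix learning curves $(a_k)$, $(b_k)$ and a number $0<v\le M^2/\eta$. For a pair $\mathcal L$ of learners on a covariate space, let $\mathcal P_n(\mathcal L)$ contain all laws satisfying Assumptions 1–3 and $V\le v$. The smallest error that these assumptions can guarantee is

$$
\mathcal R_n(\epsilon)=\sup_{\mathcal L}\ \inf_T\ \inf\Big\{r\ge0:\ P^n(|T-\tau|>r)\le\epsilon\ \text{ for all }P\in\mathcal P_n(\mathcal L)\Big\}.
$$

By (2), the choice $v=M^2/\eta$ imposes no restriction on the variance.

**Theorem 3.** *Suppose that $a_k\to0$, $b_k\to0$ and $ka_k^2\to\infty$. Let $L_n=\log(1/\epsilon_n)$ satisfy $L_n\to\infty$ and $L_n/n\to0$. For every fixed $0<\zeta<1$ and all sufficiently large $n$,*

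$$
(1-\zeta)\,\rho_v\big(n,(1-\zeta)L_n\big)\le\mathcal R_n(\epsilon_n)\le(1+\zeta)\,\rho_v\big((1-\zeta)n,(1+\zeta)L_n\big). \tag{24}
$$

*The estimator (7) attains the upper bound, with $K$ depending only on $\zeta$, $v$, $M$ and $\eta$.*

**Proof.** For fixed $K$, we have $s\to0$ in Theorem 1. Taking $k=\lfloor1/s\rfloor$ in (4) gives $\Delta=o(\sqrt s)$. Since $\rho_v(n',L)\ge\sqrt{2vs}$, the right side of (14) is at most

$$
\left\{\exp(6/K)+\frac{C}{K\sqrt{2v}}+o(1)\right\}\rho_v(n',L).
$$

Choosing $K$ large and using the monotonicity of $\rho_v$ proves the upper bound.

For the lower bound, choose $w_0$ and $\sigma$ as in Theorem 2 with $(1-\zeta)^2v<w_0\sigma^2<v$. Put $s_n=(1-\zeta)L_n/n$, and let $u_n$ attain the maximum defining $\rho_v(n,(1-\zeta)L_n)$. Set

$$
u=u_n+\frac{\zeta L_n}{2n},\qquad A=A_n(u),\qquad B=B_n(u),\qquad t=\sqrt{2w_0\sigma^2(s_n-u_n)}.
$$

Then $u\to0$ and $nu\to\infty$, so taking $k=\lfloor1/u\rfloor$ in (4) shows that $A,B\to0$. Using monotonicity of $a_k$ for $k\le1/u$, and $\exp(ku)\ge ku$ for larger $k$, we also have

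$$
A^2/u\ge\inf_{k\ge\lfloor1/u\rfloor}ka_k^2\longrightarrow\infty.
$$

Since $t^2=O(u)$, it follows that $t=o(A)$.

Theorem 2 therefore applies for large $n$. Its laws have $V\le v$, and they satisfy Assumption 3 by (4) and (22). Furthermore,

$$
t+\exp(-u)(A-t)B\ge(1-\zeta)\left\{\sqrt{2v(s_n-u_n)}+A_n(u_n)B_n(u_n)\right\},
$$

and the right side is the lower bound in (24). Finally, $D=\{1+o(1)\}n(s_n-u_n)$, so

$$
nu+D+\sqrt{2D}\le\{1-\zeta/2+o(1)\}L_n.
$$

The probability in (23) thus exceeds $\epsilon_n$ for large $n$. □

The condition $ka_k^2\to\infty$ is used only in the lower bound. Some such condition is needed, because if $m$ were known, the average of the $m(X_i)$ could have variance smaller than $V/n$.

## 5. Examples

### 5.1. Polynomial Learning Curves

**Corollary 2.** *Let $a_k=ak^{-\alpha}$ and $b_k=bk^{-\beta}$, where $a,b,\beta>0$ and $0<\alpha<1/2$. Put*

$$
\Gamma=ab\left(\frac{\mathrm e}{2\alpha}\right)^\alpha\left(\frac{\mathrm e}{2\beta}\right)^\beta.
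$$

*If $L_n=\log(1/\epsilon_n)\to\infty$ and $L_n=o(n)$, then*

$$
\mathcal R_n(\epsilon_n)\sim
\begin{cases}
\sqrt{2vL_n/n},&\alpha+\beta>1/2,\\[2pt]
\sqrt{(2v+\Gamma^2)L_n/n},&\alpha+\beta=1/2,\\[2pt]
\Gamma\,(L_n/n)^{\alpha+\beta},&\alpha+\beta<1/2.
\end{cases}\tag{25}
$$

**Proof.** Let $L\to\infty$ and $s=L/N\to0$, and fix $0<c<1$. The real minimizer of $k^{-\alpha}\exp(ku/2)$ is $k=2\alpha/u$. Uniformly over $u\in[cs,s]$, it tends to infinity and is $o(N)$. The same holds for $\beta$. Hence $A_N(u)B_N(u)\sim\Gamma u^{\alpha+\beta}$ uniformly on this interval.

For $u<cs$, the expression maximized in (5) is at most $(1-c)^{-1/2}$ times its value at $cs$. Letting $c\to0$ gives

$$
\rho_v(N,L)\sim\max_{0\le u\le s}\left\{\sqrt{2v(s-u)}+\Gamma u^{\alpha+\beta}\right\}.
$$

If $\alpha+\beta=1/2$, Cauchy–Schwarz shows that the maximum equals $\sqrt{(2v+\Gamma^2)s}$. Otherwise, one of the two terms dominates. Apply Theorem 3 and let $\zeta\to0$. □

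For $\alpha=\beta=1/4$, we have $\Gamma^2=2\mathrm e\,a^2b^2$, which gives the formula in the abstract. In this case, treating the accuracies $a_n$ and $b_n$ as certain would suggest the constant $\sqrt{2v}$. Bounding noise and bias separately would give $\sqrt{2v}+\Gamma$. The minimax constant lies strictly between these values.

### 5.2. Ordinary Cross-Fitting

Corollary 1 is false for the ordinary two-fold estimator studied in [3]. Let $X$ be uniform on $[0,1]$, let $Y=0$, and let $e(x)=e_0\in(\eta,1)$. On $k$ observations, let the learners return $(\widehat m,\widehat w)=(M,1/\eta)$ if the first covariate is at most $k^{-2/3}$, and the true pair $(0,1/e_0)$ otherwise. These learners are sup-norm consistent in probability, and the product of their risks is $O(k^{-4/3})$.

For even $n$, consider the event that only the fits trained on the first half are wrong, and that the response rate in the second half is at least $e_0$. This event has probability of order $n^{-2/3}$. On it, the two-fold estimator is at most $-M(e_0/\eta-1)/2$, whereas $\tau=0$. Its error quantile at $\epsilon=1/n$ is therefore bounded away from zero. With the same learners, the corresponding quantile of (7) is $O(\sqrt{\log n/n})$.

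## 6. Discussion: Relation to Causal Inference

Theorem 3 describes what mean squared error guarantees alone can deliver. The learners in the lower bound are designed to be least favorable, and learners known to have lighter tails may permit smaller errors. The exact constant is established for $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$. Outside this range, Theorems 1 and 2 remain valid, but we do not claim that their constants match.

The estimator (7) averages over all subsamples. For a prescribed $\epsilon$, one may replace $\pi$ in each fold by the empirical distribution of $\lceil8L/\omega_0\rceil$ independent draws from it. By Chernoff's inequality, a set of prior mass at least $\omega_0$ then receives mass at least $\omega_0/2$, except with probability $\exp(-L)$. This adds at most $2K^3p$ to the failure probability in the proof of Theorem 1, so the theorem continues to hold. By (16), for fixed $K$ the number of fits is bounded by a polynomial in $1/\epsilon$, uniformly in $n$. Its degree is large, and a practical estimator with the same constants remains to be found.

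Under consistency and unconfoundedness, the mean of a potential outcome is a mean with missingness at random. Our results therefore apply directly to $E\{Y(1)\}$ and $E\{Y(0)\}$.

Theorem 1 also extends to the average causal effect when $\eta\le e(X)\le1-\eta$. Take $m(z,x)=E(Y\mid Z=z,X=x)$, $w(z,x)=z/e(x)-(1-z)/\{1-e(x)\}$ and $\|h\|^2=Eh(Z,X)^2$. For $|f|\le M$ and $|g|\le1/\eta$, use

$$
\psi_{f,g}=f(1,X)-f(0,X)+g(Z,X)\{Y-f(Z,X)\},
$$

with losses $\{Y-f(Z,X)\}^2$ and $g(Z,X)^2-2\{g(1,X)-g(0,X)\}$. We have $E\{h(1,X)-h(0,X)\}=E\{w(Z,X)h(Z,X)\}$ and $Eh(z,X)^2\le\|h\|^2/\eta$. These facts give (3) and (8), with a larger $H$ depending only on $M$ and $\eta$. The proof of Theorem 1 uses no other feature of the model, so (14) holds with $V$ equal to the efficient variance of the average causal effect.
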